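\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\DP}{\texttt{DP}}
\newcommand{\TPR}{\texttt{TPR}}
\newcommand{\FPR}{\texttt{FPR}}
\newcommand{\ff}{\texttt{f}}

\title{Label Bias as a Penalty:\\A Short Proof and a Correction for Fair Thresholds under Labeling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness constraint is imposed on training data, whose labels may themselves be biased against a disadvantaged group. The main result of Liao and Naghizadeh (2023) describes how such bias affects a firm's thresholds, fairness, and utility under Demographic Parity (DP) and True/False Positive Rate Parity (TPR/FPR). We give a shorter argument, based on viewing the bias as a penalty on accepting qualified members of the disadvantaged group. One two-sided inequality then gives the threshold and utility claims for DP and TPR together. We also show that one clause of the original result, that bias raises both FPR thresholds, is false. The advantaged group's threshold can fall even when the two groups are identical. For the disadvantaged group, we recover the clause under a sharp bound on its qualification rate. All other clauses are proved in full, with exact examples in place of simulations.
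\end{abstract}

\section{Introduction}\label{sec:intro}

Decision rules for lending and hiring are often required to equalize a statistic, such as the selection rate or an error rate, across demographic groups. This statistic and the decision maker's payoff are both estimated from past records. If those records mislabel qualified members of one group, then the decision maker optimizes the wrong objective, possibly under the wrong constraint.

\citet[Proposition~1]{liao2023} describe the consequences for Demographic Parity (\DP) and True/False Positive Rate Parity (\TPR/\FPR). Their result has four parts: (i) under each criterion, the thresholds of both groups rise as the bias grows; (ii) \DP{} and \TPR{} still hold in the true population, but \FPR{} does not; (iii) the bias lowers the firm's utility under \DP{} and \TPR; and (iv) it can raise or lower that utility under \FPR. Their proof derives a first-order condition, rewrites it for each criterion, and analyzes the three resulting equations one at a time. Part (iv) rests on numerical experiments.

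\emph{We show that the threshold and utility claims for \DP{} and \TPR{} follow from comparing two optimal decisions with each other.} The result cannot be proved exactly as printed, because the \FPR{} clause of part (i) is false. We prove everything else, and we repair that clause for the disadvantaged group.

\paragraph{Overview of our findings and contributions.} We keep the original model, in which a firm accepts or rejects agents from an advantaged group $a$ and a disadvantaged group $b$.

\emph{(1) One inequality covers both \DP{} and \TPR.} Labeling bias subtracts a penalty from the firm's objective and leaves these two constraints unchanged. This leads to inequality~\eqref{eq:main}, which orders both the thresholds and the utilities without solving for either (Proposition~\ref{prop:main}). It also strengthens part (iii): utility is monotone in the amount of bias.

\emph{(2) The effects on fairness and utility under \FPR{} can be checked exactly.} We give a formula and a sign for the fairness violation, and prove part (iv) with two instances that can be verified by hand.

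\emph{(3) \FPR{} thresholds need not rise.} Group $b$'s threshold does rise if its qualification rate is at most $(1+\sqrt c)/2$, where $c$ is the probability of qualification at which the firm breaks even. This bound cannot be improved, and no such bound suffices for group $a$ (Proposition~\ref{prop:counter}).

\paragraph{Related work.} The effect of label noise on fairness \emph{constraints} is well understood. \citet{blum2020} observe that one-sided label flips preserve equality of opportunity but can break equalized odds. \citet{sharma2024} write the biased error rates as mixtures of the true ones and deduce that the set of \TPR-fair classifiers is unchanged. \citet{wang2021} relate the fairness violation to the gap between true and false positive rates, and use two identical groups to exhibit the harm of noisy labels, as we also do. The identities for the constraints in Lemma~\ref{lem:bias} are thus known, and appear in an equivalent form in \citet{liao2023}.

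Closest to our work are the analyses of optimal \emph{thresholds} by \citet{liu2018}, \citet{zhang2020}, \citet{liao2023}, and \citet{sharma2024}, which use first-order conditions or Lagrange multipliers. We need such a characterization only for \FPR. Our Lemma~\ref{lem:slope} is a signed form of the \FPR{} case of Lemma~3 of \citet{liao2023}, and we prove it by indexing fair policies by their common rate, as in \citet{liu2018} and \citet{zhang2020}. The comparison behind~\eqref{eq:main} is a standard device from penalty methods \citep{luenberger2008} and monotone comparative statics \citep{topkis1978}. Our contributions are its use here, the exact examples, and the correction for \FPR. We know of no earlier simplification or correction of the result. None of our proofs relies on the works cited.

\section{Problem Setting}\label{sec:model}

We recall the model of \citet{liao2023}.

\paragraph{The agents.} Group $g\in\{a,b\}$ makes up a fraction $n_g\in(0,1)$ of the population, and a fraction $\alpha_g\in(0,1)$ of its members are qualified. An agent's feature $x\in\mathbb R$ has density $f_g^1$ if the agent is qualified and $f_g^0$ otherwise.

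\begin{assumption}\label{ass:mlr}
In each group, $f_g^0$ and $f_g^1$ are continuously differentiable, and the ratio $f_g^1/f_g^0$ is strictly increasing on $\mathbb R$.
\end{assumption}

Since the ratio is defined and strictly increasing on the whole line, both densities are positive. The group's overall feature density is $f_g=\alpha_gf_g^1+(1-\alpha_g)f_g^0$. Its \emph{qualification profile} $\gamma_g=\alpha_gf_g^1/f_g$ gives the probability of being qualified at each feature, and is strictly increasing. Group $b$ is disadvantaged in the sense that $\gamma_b\le\gamma_a$. Our positive results do not use this condition, and all our examples satisfy it.

\paragraph{The firm.} The firm chooses a pair $\theta=(\theta_a,\theta_b)$ and accepts the agents of group $g$ with $x\ge\theta_g$. It gains $u_+>0$ for each qualified agent it accepts and loses $u_->0$ for each unqualified one. Let $c=u_-/(u_++u_-)$. In units of $u_++u_-$, its utility is
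\[
U(\theta)=\sum_g n_g\int_{\theta_g}^\infty(\gamma_g(x)-c)f_g(x)\,\mathrm dx .
\]
The criteria \DP, \TPR, and \FPR{} require the two groups to have equal values of, respectively,
\[
S_g(\theta_g)=\int_{\theta_g}^\infty f_g,\qquad
T_g(\theta_g)=\int_{\theta_g}^\infty f_g^1,\qquad
R_g(\theta_g)=\int_{\theta_g}^\infty f_g^0 .
\]
Each of these rates decreases strictly from $1$ to $0$. We allow thresholds in $[-\infty,\infty]$, so that an optimal pair always exists by compactness. Under any of the criteria this adds just two policies to those with finite thresholds: accepting everyone and rejecting everyone.

\paragraph{Dataset biases.} In the training data, a qualified agent of group $b$ is recorded as qualified only with probability $\beta\in(0,1]$. Thus $\gamma_b$ becomes $\beta\gamma_b$, while $f_b$, the fractions $n_g$, and the data on group $a$ stay the same. The firm computes both its objective and its constraint from these data. We write $U_\beta$ for the resulting objective, mark the resulting rates with hats, and call a pair \emph{$\beta$-feasible} if it meets the resulting constraint. For a criterion \ff, let $\hat\theta^{\ff}(\beta)$ be any maximizer of $U_\beta$ among the $\beta$-feasible pairs. The unbiased solution is $\theta^{\ff}=\hat\theta^{\ff}(1)$.

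\section{Analytical Results}\label{sec:results}

We first record how the bias changes the firm's problem. Complete proofs of all statements are in Appendix~\ref{app:proofs}.

\begin{lemma}[Labeling bias as a penalty]\label{lem:bias}
For every $\beta\in(0,1]$,
\begin{equation}\label{eq:penalty}
U_\beta(\theta)=U(\theta)-(1-\beta)\,n_b\alpha_bT_b(\theta_b).
\end{equation}
Further, $\hat S_b=S_b$, $\hat T_b=T_b$, and
\begin{equation}\label{eq:mixture}
\hat R_b=R_b+w_\beta\,(T_b-R_b),\qquad w_\beta=1-\frac{1-\alpha_b}{1-\beta\alpha_b},
\end{equation}
where $T_b>R_b$ at every finite threshold.
\end{lemma}

Note that $w_\beta$ is strictly decreasing in $\beta$, with $w_1=0$. Lemma~\ref{lem:bias} is all we need for \DP{} and \TPR. The \FPR{} constraint moves with $\beta$, so for it we also use a test that locates the optimum.

\begin{lemma}[A sign test for \FPR{} thresholds]\label{lem:slope}
Let $m(\alpha,\gamma)=(1-\alpha)\big(\frac{1-c}{1-\gamma}-1\big)$ and
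\[
M_\beta(\theta)=n_a\,m\big(\alpha_a,\gamma_a(\theta_a)\big)+n_b\,m\big(\beta\alpha_b,\beta\gamma_b(\theta_b)\big).
\]
Under \FPR, the optimal pair is unique. If $\theta$ is finite and $\beta$-feasible, then for both groups, $\theta_g-\hat\theta_g^{\FPR}(\beta)$ has the same sign (positive, zero, or negative) as $M_\beta(\theta)$.
\end{lemma}

\subsection{Impacts of Labeling Biases}

The following is Proposition~1 of \citet{liao2023}, with the \FPR{} clause of part (i) corrected and with parts (ii) and (iii) sharpened.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass:mlr} hold, and let $0<\beta'<\beta\le1$.

(i) For $\ff\in\{\DP,\TPR\}$ and both groups, $\hat\theta_g^{\ff}(\beta')\ge\hat\theta_g^{\ff}(\beta)\ge\theta_g^{\ff}$. The first inequality is strict if either of its sides is finite. The same holds for $\ff=\FPR$ and $g=b$, provided that $\alpha_b\le(1+\sqrt c)/2$.

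(ii) The pairs $\hat\theta^{\DP}(\beta)$ and $\hat\theta^{\TPR}(\beta)$ meet their criteria in the true population. If $\beta<1$ and $\theta=\hat\theta^{\FPR}(\beta)$ is finite, then $\theta$ violates \FPR:
\[
R_a(\theta_a)-R_b(\theta_b)=w_\beta\big(T_b(\theta_b)-R_b(\theta_b)\big)>0 .
\]

(iii) For $\ff\in\{\DP,\TPR\}$, we have $U(\hat\theta^{\ff}(\beta'))\le U(\hat\theta^{\ff}(\beta))\le U(\theta^{\ff})$.

(iv) Under \FPR, bias strictly lowers the firm's true utility in some instances and strictly raises it in others.
\end{proposition}

The finiteness in part (ii) is implicit in the original statement, since accepting or rejecting everyone satisfies every criterion.

The main step of the proof is as follows. Under \DP{} or \TPR, the pairs $\theta=\hat\theta^{\ff}(\beta)$ and $\theta'=\hat\theta^{\ff}(\beta')$ are chosen from the same set. Hence $U_\beta(\theta)\ge U_\beta(\theta')$ and $U_{\beta'}(\theta')\ge U_{\beta'}(\theta)$. By~\eqref{eq:penalty}, these two inequalities read
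\begin{equation}\label{eq:main}
(1-\beta)\,\Delta\;\le\;U(\theta)-U(\theta')\;\le\;(1-\beta')\,\Delta,
\qquad \Delta=n_b\alpha_b\big(T_b(\theta_b)-T_b(\theta_b')\big).
\end{equation}
Comparing the two ends gives $\Delta\ge0$, which orders the thresholds. The left inequality then orders the utilities.

This argument uses nothing about the feasible set except that it does not depend on $\beta$. Its conclusions on utility and on group $b$'s threshold therefore also hold, as weak inequalities, when \DP{} or \TPR{} is required only up to a tolerance.

\subsection{Limits of Threshold Monotonicity under \FPR}

We next show that neither restriction on \FPR{} in Proposition~\ref{prop:main}(i) can be dropped.

\begin{proposition}\label{prop:counter}
Fix $c\in(0,1)$. There are instances of the model with Gaussian densities $f_g^y$, equal profiles $\gamma_a=\gamma_b$, and finite optimal thresholds, as follows.

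(i) For any $n_b,\alpha_b\in(0,1)$ and any $\beta\in(c,1)$, there is an instance with identically distributed groups in which $\hat\theta_a^{\FPR}(\beta)<\theta_a^{\FPR}$.

(ii) For any $\alpha_b\in\big((1+\sqrt c)/2,\,1\big)$, there is an instance in which $\hat\theta_b^{\FPR}(\beta)<\theta_b^{\FPR}$ for some $\beta<1$.
\end{proposition}

The intuition for part (i) is that mislabeled agents of group $b$ tend to have high features, so many of them are accepted and counted as false positives. To match this inflated rate, the firm accepts \emph{more} agents from group $a$.

Two steps in the original \FPR{} argument fail. First, it takes the two thresholds to move in the same direction. They do so along a fixed constraint, but by~\eqref{eq:mixture} the constraint changes with $\beta$. Second, it infers $\beta\gamma_b(\hat\theta_b)\le c\le\gamma_a(\hat\theta_a)$ from $\gamma_b\le\gamma_a$, although the two profiles are evaluated at different points.

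\section{Numerical Example}\label{sec:example}

The failure for group $a$ already occurs with the feature distributions and payoffs in the synthetic experiments of \citet{liao2023}: $f_g^0=\mathcal N(50,10^2)$, $f_g^1=\mathcal N(70,10^2)$, and $c=10/11$. Take $\alpha_a=\alpha_b=1/2$ and $\beta=0.95$, so that $w_\beta=1/21$. The common profile equals $c$ at $x_1=60+5\ln10$, and equals $c/\beta$ at $x_\beta=60+5\ln(200/9)$. Normal tables give
\[
R_a(x_1)\approx0.016,\qquad
\hat R_b(x_\beta)\approx\tfrac{20}{21}(0.0054)+\tfrac1{21}(0.291)\approx0.019 .
\]
Condition~\eqref{eq:test} in the proof of Proposition~\ref{prop:counter} therefore holds, and the bias lowers group $a$'s threshold.

By contrast, the restriction for group $b$ is mild. The bound $(1+\sqrt c)/2$ exceeds $0.85$ when $c=1/2$ and $0.97$ when $c=10/11$. The FICO and synthetic experiments of \citet{liao2023} have $\alpha_b\le0.4$, well within it.

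\section{Conclusion}

Labeling bias against qualified disadvantaged agents acts as a penalty on accepting them. Under \DP{} and \TPR{} it has no other effect, and a comparison of two optima shows that thresholds rise and utility falls. Under \FPR{} the bias also shifts the constraint. The disadvantaged group's threshold still rises unless its qualification rate is high, but the advantaged group's threshold can fall. A firm that enforces \FPR{} on biased labels may thus become stricter with one group and more lenient with the other.

\appendix
\section*{Appendix}
\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Replacing $\gamma_b$ by $\beta\gamma_b$ moves the mass $(1-\beta)\gamma_bf_b=(1-\beta)\alpha_bf_b^1$ from the qualified to the unqualified label and leaves $f_b$ fixed. This gives~\eqref{eq:penalty} and $\hat S_b=S_b$. The two labels now carry the masses $\beta\alpha_bf_b^1$ and $(1-\alpha_b)f_b^0+(1-\beta)\alpha_bf_b^1$. Normalizing them gives $\hat T_b=T_b$ and~\eqref{eq:mixture}.

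At a finite threshold, let $\lambda$ be the value of $f_b^1/f_b^0$. By Assumption~\ref{ass:mlr}, $T_b/R_b>\lambda>(1-T_b)/(1-R_b)$, so $T_b>R_b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slope}}

\begin{proof}
Put $\beta_a=1$ and $\beta_b=\beta$, and index the $\beta$-feasible pairs by their common estimated false positive rate
\[
t=\frac{1}{1-\beta_g\alpha_g}\int_{\theta_g}^\infty(1-\beta_g\gamma_g)f_g\;\in[0,1].
\]
Both thresholds are strictly decreasing in $t$, and $U_\beta$ is continuous in $t$. For $0<t<1$, the chain rule gives
\[
\frac{\mathrm dU_\beta}{\mathrm dt}=\sum_g n_g(1-\beta_g\alpha_g)\,\frac{\beta_g\gamma_g(\theta_g)-c}{1-\beta_g\gamma_g(\theta_g)}=M_\beta(\theta).
\]
As $m$ is strictly increasing in $\gamma$, this derivative is strictly decreasing in $t$. Hence the maximizer is unique. It lies at a larger, equal, or smaller $t$ according as $M_\beta(\theta)$ is positive, zero, or negative.
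\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
In parts (i) and (iii) it suffices to compare $\beta'$ with $\beta$, since $\theta^{\ff}=\hat\theta^{\ff}(1)$.

\medskip\noindent\emph{Part (i):}

$\bullet$ For \DP{} and \TPR: by Lemma~\ref{lem:bias} the feasible set does not depend on $\beta$, so~\eqref{eq:main} holds and $(\beta-\beta')\Delta\ge0$. Since $T_b$ is strictly decreasing, $\theta_b'\ge\theta_b$. The constraint equates two strictly decreasing rates, so $\theta_a'\ge\theta_a$ as well.

If $\theta_g=\theta_g'$ were finite for one group, then $\theta=\theta'$ would be a finite pair. Along the constraint, $\theta_a$ is a differentiable function of $\theta_b$, and both $U_\beta$ and $U_{\beta'}$ would be stationary at this pair. This is impossible, because their difference $(\beta-\beta')n_b\alpha_bT_b(\theta_b)$ has a nonzero derivative.

$\bullet$ For \FPR: fix $x\in\mathbb R$, and let $h(\beta)$ be the value of $M_\beta$ at the $\beta$-feasible pair $(\theta_a,x)$. We claim that $h$ is strictly increasing. As $\beta$ grows, $\hat R_b(x)$ strictly falls by~\eqref{eq:mixture}, so $\theta_a$ and the first term of $M_\beta$ strictly rise. For the second term, write $\alpha=\alpha_b$ and $\gamma=\gamma_b(x)$. Then
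\begin{align}
(1-\beta\gamma)^2\,\frac{\partial}{\partial\beta}m(\beta\alpha,\beta\gamma)
&=\alpha(1-\beta\gamma)^2+(1-c)(\gamma-\alpha)\notag\\
&\ge\alpha(1-\gamma)^2+(1-c)(\gamma-\alpha)\notag\\
&=\alpha(\gamma-\sqrt c)^2+\gamma(1-\sqrt c)(1+\sqrt c-2\alpha),\label{eq:square}
\end{align}
which is nonnegative when $\alpha\le(1+\sqrt c)/2$. This proves the claim.

By Lemma~\ref{lem:slope}, every real $x\le\hat\theta_b^{\FPR}(\beta)$ has $h(\beta')<h(\beta)\le0$, and therefore $x<\hat\theta_b^{\FPR}(\beta')$. This gives both the inequality and its strictness.

\medskip\noindent\emph{Part (ii):} Substitute the expressions for $\hat S_b$, $\hat T_b$, and $\hat R_b$ from Lemma~\ref{lem:bias} into the three constraints.

\medskip\noindent\emph{Part (iii):} By~\eqref{eq:main}, $U(\theta)-U(\theta')\ge(1-\beta)\Delta\ge0$.

\medskip\noindent\emph{Part (iv):}

$\bullet$ Utility can fall. Take two identically distributed groups whose profile equals $c$ at some $x_1$, as in Section~\ref{sec:example}. Then $(x_1,x_1)$ is the unique maximizer of $U$ over all pairs. It is $1$-feasible, but by~\eqref{eq:mixture} it is not $\beta$-feasible for any $\beta<1$.

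$\bullet$ Utility can rise. Give both groups the logistic feature distribution, so that $r=1/(1+e^x)$ is uniform on $(0,1)$, and set
\[
\gamma_a=1-\tfrac13r^2,\qquad\gamma_b=1-r^2,\qquad n_a=\tfrac34,\qquad n_b=\tfrac14,\qquad c=\tfrac{31}{32},\qquad\beta=\tfrac{24}{25}.
\]
The profiles are smooth and strictly increasing in $x$, so Assumption~\ref{ass:mlr} holds. Let $r_g$ be the value of $r$ at $\theta_g$. Integrating in $r$ gives
\[
\alpha_a=\tfrac89,\qquad\alpha_b=\tfrac23,\qquad R_a=r_a^3,\qquad R_b=r_b^3,\qquad\hat R_b=\tfrac19(r_b+8r_b^3).
\]
Let $\theta$ and $\tau$ be the pairs with $(r_a,r_b)=(\frac14,\frac14)$ and $(\frac14,\frac18)$, respectively. Then $\theta$ is $1$-feasible, $\tau$ is $\beta$-feasible, and
\[
M_1(\theta)=\tfrac1{24}-\tfrac1{24}=0,\qquad M_\beta(\tau)=\tfrac1{24}-\tfrac{171}{4400}>0 .
\]
By Lemma~\ref{lem:slope}, $\theta=\theta^{\FPR}$, and both coordinates of $\hat\theta=\hat\theta^{\FPR}(\beta)$ are below those of $\tau$. Thus $U_\beta(\hat\theta)\ge U_\beta(\tau)$ and $T_b(\hat\theta_b)>T_b(\tau_b)$. By~\eqref{eq:penalty},
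\[
U(\hat\theta)>U(\tau)=U(\theta)+\tfrac14\int_{1/8}^{1/4}\big(r^2-\tfrac1{32}\big)\,\mathrm dr=U(\theta)+\tfrac1{6144}.\qedhere
\]
\end{proof}

The last instance has $\hat\theta_a<\tau_a=\theta_a^{\FPR}$, so it also refutes the original part (i) in exact arithmetic.

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
For $\alpha\in(0,1)$ and $\sigma>0$, let $\mathcal G(\alpha,\sigma)$ be the group with qualification rate $\alpha$ and densities
\[
f^0=\mathcal N(\ell-\sigma^2/2,\,\sigma^2),\qquad f^1=\mathcal N(\ell+\sigma^2/2,\,\sigma^2),\qquad\ell=\ln\frac{\alpha}{1-\alpha}.
\]
Its likelihood ratio is $e^{x-\ell}$, so its profile is $\gamma(x)=1/(1+e^{-x})$ for all $\alpha$ and $\sigma$. Any two such groups therefore form an instance of the model. Their optimal thresholds are finite by Lemma~\ref{lem:slope}, since $M_\beta$ is negative when both thresholds are low enough and positive when both are high enough.

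\medskip\noindent\emph{Part (i):} Let both groups be $\mathcal G(\alpha_b,\sigma)$, and define $x_1$ and $x_\beta$ by $\gamma(x_1)=c$ and $\gamma(x_\beta)=c/\beta$. Then $\theta^{\FPR}=(x_1,x_1)$. As $\sigma\to\infty$, we have $R_a(x_1)\to0$, while $\hat R_b(x_\beta)\ge w_\beta T_b(x_\beta)\to w_\beta>0$. So for large $\sigma$,
\begin{equation}\label{eq:test}
R_a(x_1)<\hat R_b(x_\beta).
\end{equation}
The $\beta$-feasible pair $(x_1,\theta_b)$ then has $\theta_b>x_\beta$. At this pair, the first term of $M_\beta$ is zero and the second is positive. Lemma~\ref{lem:slope} gives $\hat\theta_a^{\FPR}(\beta)<x_1$.

\medskip\noindent\emph{Part (ii):} At $\beta=1$, the inequality in~\eqref{eq:square} is an equality, and for $\gamma=\sqrt c$ its right side is negative. We can therefore fix $\beta<1$ such that
\[
p':=m(\beta\alpha_b,\beta\sqrt c)\;>\;p:=m(\alpha_b,\sqrt c)\;>\;0 .
\]
Let group $b$ be $\mathcal G(\alpha_b,1)$ and group $a$ be $\mathcal G(c/2,\sigma)$. Choose $x$ with $\gamma(x)=\sqrt c$, and choose $z$ and $z'$ so that $(z,x)$ is $1$-feasible and $(z',x)$ is $\beta$-feasible.

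The points $z$ and $z'$ are quantiles of $f_a^0$ at levels in $(0,1)$ that do not depend on $\sigma$. As $\sigma\to0$, both tend to the point where $\gamma=c/2$. Hence $q:=m(c/2,\gamma(z))$ and $q':=m(c/2,\gamma(z'))$ both tend to $-c/2$. Fix $\sigma$ so small that $q<0$ and $q'/q<p'/p$, and choose the group fractions so that $n_a/n_b=-p/q$. Then
\[
M_1(z,x)=0,\qquad M_\beta(z',x)=n_b\,(p'-pq'/q)>0 .
\]
By Lemma~\ref{lem:slope}, $\hat\theta_b^{\FPR}(\beta)<x=\theta_b^{\FPR}$.
\end{proof}

\end{document}
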